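# THE PRICE OF CARDINALITY IN THE MEAN-VARIANCE MODEL WITH UPPER BOUNDS AND A RETURN TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much risk is added by holding at most $K$ assets in the long-only mean-variance model with a return target and upper bounds on the weights. Suppose that every upper bound is at least $\beta$, where $1/(K-1)\le\beta\le1$. Let $\sigma$ be the weighted covariance spectrum at an optimal portfolio of the convex relaxation. We prove that the added risk is at most an absolute constant times
$$\max_{0\le j<1/\beta}\,(1-j\beta)\,\frac{E_{K-1-j}(\sigma)}{E_{K-2-j}(\sigma)},$$
where $E_k$ is the $k$-th elementary symmetric polynomial. For every $\sigma$, $K$ and $\beta$, the same expression with $K+1$ in place of $K$ is a lower bound for the worst instance with spectrum at most $\sigma$. For eigenvalues bounded by $l^{-\alpha}$ with $\alpha>1$, the worst case is therefore of order $(K-1/\beta)^{1-\alpha}/K$. We also show that the error formula of volume sampling holds, with an optimal constant, for rounding inside a box with linear equations. These roundings give an explicit concave penalty that has no penalty parameter. For distinct expected returns, this penalty is exact when the upper bounds are at least one, and exact up to $\lceil1/\beta\rceil-1$ assets in general.

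*Mathematics subject classification:* 90C26, 90C20, 52A27, 91G10.

*Key words:* Sparse portfolio selection, Cardinality constraint, Exact penalty, Approximate Carathéodory theorem, Volume sampling.

## 1. Introduction

The mean-variance model of Markowitz [1] may spread the capital over more assets than an investor is willing to manage. We consider its cardinality constrained (CCMV) version in the form studied by Ding, Song and Yu [2]:
$$v_K=\min\Big\{F(x)=\tfrac12x^\top Qx:\ x\in\Omega,\ \|x\|_0\le K\Big\},\tag{1.1}$$
$$\Omega=\{x\in\mathbb R^n:\ e^\top x=1,\ R^\top x\ge r,\ 0\le x\le b\}.$$
Here $Q$ is positive semidefinite, $e$ is the vector of ones, $R$ contains the expected returns and $r$ is the return target. We call $v_K-\min_\Omega F$ the *price of cardinality*.

Problems of this type are NP-hard [3]. A popular approach adds the penalty $c(\|x\|_1-\|x\|_{(K)})$ to $F$, where $\|x\|_{(K)}$ is the sum of the $K$ largest absolute entries. The result is a difference-of-convex (DC) program [4]. Explicit exact penalty parameters are known for simpler feasible sets [4, 5]. In [2], exactness is extended to (1.1), with a parameter that is impractical to compute [2, Remark 2.1]. The algorithm given there converges to a stationary point, but no bound on the risk of that point is given. Two questions remain. How good a $K$-asset portfolio can be guaranteed? Can the penalty be written down explicitly?

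If the return target and the upper bounds are removed, the first question belongs to approximate Carathéodory theory. Maurey's argument [6] gives a price of order $1/K$. Its dependence on the dimension was studied by Bárány and Füredi [7] and made sharp by Tinarrage [8]. In kernel quadrature, Hayakawa, Oberhauser and Lyons [9] bound the error of convex weights by a tail sum of eigenvalues. Neumayer, Schäfer and Ullrich [10] reach the optimal order with positive weights, up to a constant factor in the number of nodes. Ratios of elementary symmetric polynomials arise in volume sampling [11–13], where the coefficients are unconstrained. None of these results enforces prescribed upper bounds.

Two other lines of work are close to ours. Askari, d'Aspremont and El Ghaoui [14] bound the duality gap of sparse programs with a ridge term by the Shapley–Folkman theorem, paying for the rank of the data with extra nonzero entries. Bansal's iterated rounding [15] respects a box and linear equations. Its variance bound deteriorates, however, as the number of equations approaches the number of fractional variables.

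We determine the worst-case price in the full model, up to one asset and an absolute constant. Suppose that $b_i\ge\beta$ for all $i$ and $1/(K-1)\le\beta\le1$. Put $\varphi_k=E_{k+1}/E_k$ and
$$\Gamma_K(\sigma,\beta)=\max_{j\in\mathbb Z,\ 0\le j<1/\beta}(1-j\beta)\,\varphi_{K-2-j}(\sigma).\tag{1.2}$$
Let $\mathcal G_K(\sigma,\beta)$ be the supremum of the price over the instances whose relaxation has an optimal portfolio with spectrum at most $\sigma$, entry by entry. The spectrum is defined in Section 2. Our main result is
$$\Gamma_{K+1}(\sigma,\beta)\ \le\ \mathcal G_K(\sigma,\beta)\ \le\ 162\,\Gamma_K(\sigma,\beta).\tag{1.3}$$
The $j$-th term of (1.2) describes $j$ assets stuck at their bounds, with capital $1-j\beta$ left for the others. Thus, to the stated accuracy, the upper bounds cannot do more harm than this simple obstruction. The condition $\beta\ge1/(K-1)$ is slightly stronger than the condition $\beta\ge1/K$ of [2], and it is necessary for a bound in terms of $\sigma$.

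The upper bound rests on a method for rounding to low-dimensional faces. A second form of the method gives a sharp rounding theorem in a box. Together they yield the parameter-free penalty.

The sign test that we use, and the matrix behind our lower bound, are familiar from the theory of locally positive semidefinite matrices [16]. The averaging identity for the box was suggested by mixed characteristic polynomials [17].

Section 2 defines the spectrum of a portfolio. Section 3 proves the two rounding theorems, and Section 4 derives the penalty. Section 5 proves (1.3).

Throughout, $f_2$ denotes the quadratic part of a quadratic function $f$, and $\circ$ is the entrywise product. Quadratic forms are identified with their symmetric bilinear forms. The coefficient of $s^q$ in a polynomial is written $[s^q]$. Spectra are listed in nonincreasing order and padded with zeros when compared.

## 2. The Spectrum of a Portfolio

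The following assumption is in force whenever we deal with (1.1).

**Assumption 2.1.** *The set $\Omega$ is nonempty, $K\ge2$, $1/(K-1)\le\beta\le1$, and $b_i\ge\beta$ for all $i$.*

We write
$$h=\lceil1/\beta\rceil-1,\qquad\delta=1/\beta-h\in(0,1],\qquad k_0=K-2-h\ge0.$$

For a finite nonnegative sequence $\sigma$ and an integer $k\ge0$, let $\varphi_k(\sigma)=E_{k+1}(\sigma)/E_k(\sigma)$. We set $\varphi_k(\sigma)=0$ if $\sigma$ has at most $k$ positive entries. For $s>0$, let $D(s)=\sum_l\sigma_l/(\sigma_l+s)$.

**Lemma 2.1.** *The following statements hold.*

(1) *For $0\le p\le k$, we have $\varphi_k(\sigma)\le(k+1-p)^{-1}\sum_{l>p}\sigma_l$.*

(2) *The function $\varphi_k$ is continuous, concave and nondecreasing in each entry.*

(3) *If $\varphi_k(\sigma)>0$, then $k<D(\varphi_k(\sigma))<k+1$.*

*Proof.* Every set of $k+1$ indices has at least $k+1-p$ indices larger than $p$. This gives (1), as in [12].

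The case $p=k$ gives continuity at the points where $E_k$ vanishes. Concavity is the Marcus–Lopes inequality [18]. As a function of one entry $t$, the ratio has the form $(E_{k+1}+tE_k)/(E_k+tE_{k-1})$. It is nondecreasing by Newton's inequality $E_k^2\ge E_{k-1}E_{k+1}$.

For (3), put $s=\varphi_k(\sigma)$ and take independent Bernoulli variables with means $\sigma_l/(\sigma_l+s)$. Their sum has mean $D(s)$ and equals $j$ with probability proportional to $E_j(\sigma)s^{-j}$. By log-concavity, both $k$ and $k+1$ are modes. Darroch's theorem [19] states that every mode of such a sum differs from the mean by less than one. □

By (2) and Cauchy interlacing, $\varphi_k$ of the spectrum of a positive semidefinite form does not increase under restriction to a subspace. We use this fact repeatedly.

Let $A$ be a matrix with $n$ columns and let $f$ be a convex quadratic function. For $w\in\mathbb R^n_+$, let $\sigma[w]$ be the eigenvalues of $f_2$ on
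$$\{\xi:\ A\xi=0,\ \operatorname{supp}\xi\subset\operatorname{supp}w\}$$
relative to the form $\sum_{w_i>0}\xi_i^2/w_i$. Put $\varphi_k[w]=\varphi_k(\sigma[w])$.

**Proposition 2.1.** *The function $w\mapsto\varphi_k[w]$ is continuous, concave and nondecreasing on $\mathbb R^n_+$.*

*Proof.* Write $f_2(\xi)=\|V^\top\xi\|^2$ and $W=\operatorname{Diag}(w)$. Let $\Pi$ be the orthogonal projector onto $\ker(AW^{1/2})$. The positive entries of $\sigma[w]$ are the positive eigenvalues of $C[w]=V^\top W^{1/2}\Pi W^{1/2}V$, and
$$g^\top C[w]g=\min_\lambda\sum_iw_i\,(Vg-A^\top\lambda)_i^2.\tag{2.1}$$
The right-hand side is concave, nondecreasing and upper semicontinuous in $w$. A finite concave function on a polyhedron is also lower semicontinuous [20, Theorem 10.2]. Hence $C[w]$ is continuous, and it is concave and nondecreasing in the semidefinite order.

A symmetric concave function of the eigenvalues is a concave function of the matrix [21]. The claim now follows from Lemma 2.1(2). □

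For (1.1) we take $f=F$ and let $A$ have the rows $e^\top$ and $R^\top$. For $y\in\Omega$, define the *free set*, the *free mass* and the *free directions* by
$$I(y)=\{i:0<y_i<b_i\},\qquad\mu(y)=\sum_{i\in I(y)}y_i,$$
$$\mathcal T(y)=\{\xi:A\xi=0,\ \operatorname{supp}\xi\subset I(y)\}.$$
Put $d(y)=\dim\mathcal T(y)$. For an index set $I$, let $y_I$ be $y$ with its entries outside $I$ set to zero. The *spectrum of $y$* is
$$\sigma(y)=\sigma[y_{I(y)}].$$
To interpret it, write $Q=SS^\top$, with one row of $S$ for each asset. By (2.1), $2\sigma(y)$ is the spectrum of the $y$-weighted second moment of the free rows, after regression on $e$ and $R$.

The next lemma is our stopping rule.

**Lemma 2.2.** *Let $y\in\Omega$, and let $l\ge0$ be an integer with $d(y)\le k_0+l$. If $l=0$ or $\mu(y)>(l-1+\delta)\beta$, then $\|y\|_0\le K$.*

*Proof.* We have $|I(y)|\le k_0+l+2$. At most $(1-\mu(y))/\beta$ assets are at their upper bounds. If $\mu(y)>(l-1+\delta)\beta$, this number is less than $h-l+1$, and the total is at most $k_0+2+h=K$. The only remaining case is $l=0$ and $\mu(y)=0$. There $\|y\|_0\le1/\beta\le K$. □

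## 3. Rounding to a Face of Low Dimension

In this section $P\subset\mathbb R^n$ is a polytope, $f$ is a convex quadratic function and $k\ge0$ is fixed. We write $P_y$ for the smallest face containing $y$, and $d(y)$ for its dimension. For $P=\{y:0\le y\le b,\ Ay=Ax\}$, this agrees with Section 2.

### 3.1. An ellipsoid of certificates

Assume in this subsection that $f_2$ is positive definite, and fix $\gamma\in\mathbb R$. Identify $y\in\mathbb R^n$ with $(1,y)\in\mathbb R^{n+1}$, and let $\theta$ be the first coordinate functional. Let $G$ be the quadratic form with $G(1,y)=f(y)-\gamma$. It is positive definite on $\ker\theta$.

Let $B$ be an inner product on a subspace $L\subset\mathbb R^{n+1}$. Suppose that $G$ takes a negative value on a subspace $H\subset L$. Its eigenvalues on $H$ relative to $B$ then consist of one negative number $-\rho$ and a sequence $\nu$ of positive numbers. We call $H$ *good* if this happens and $\varphi_k(\nu)<\rho$. The definition has two useful forms.

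- If $\dim H\le k+1$, then $H$ is good exactly when $G$ takes a negative value on $H$.
- If $\dim H\ge k+1$, then $H$ is good exactly when $E_{k+1}$ of its eigenvalues is negative. Indeed, $E_{k+1}(\nu,-\rho)=E_k(\nu)(\varphi_k(\nu)-\rho)$.

A point $z\in L$ with $\theta(z)=1$ is a *certificate* for $(L,B)$ if every subspace of $L$ containing $z$ is good. A certificate satisfies $f(z)<\gamma$. It remains a certificate on every subspace of $L$ that contains it.

**Lemma 3.1.** *Let $x\in L$ satisfy $\theta(x)=1$ and $B(x,\cdot)=\kappa\theta$ on $L$. Let $\sigma$ be the eigenvalues of $G$ on $L\cap\ker\theta$ relative to $B$. If $f(x)+\kappa\varphi_k(\sigma)<\gamma$, then $x$ is a certificate.*

*Proof.* Let $x\in H\subset L$. Since $G(x)<0$, we may assume that $\dim H\ge k+2$. Complete $x/\sqrt\kappa$ to an orthonormal basis of $H$ by eigenvectors of $G$ on $H\cap\ker\theta$, with eigenvalues $\sigma'$. The only off-diagonal entries $g_j$ of $G$ then lie in the first row and column. The sum of its principal minors of order $k+1$ is
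$$E_{k+1}(\sigma')+\frac{G(x)}{\kappa}E_k(\sigma')-\sum_jg_j^2E_{k-1}(\sigma'_{-j}),$$
where $\sigma'_{-j}$ omits the $j$-th entry and $E_{-1}=0$. This is negative, because $\varphi_k(\sigma')\le\varphi_k(\sigma)<-G(x)/\kappa$. □

**Lemma 3.2.** *Let $z\in L$ with $\theta(z)=1$. If $L$ and all hyperplanes of $L$ through $z$ are good, then $z$ is a certificate.*

*Proof.* Suppose that a subspace $H\ni z$ is not good.

Assume first that $G\ge0$ on $H$. The set $\{G<0\}$ in $L$ consists of two opposite open convex cones. By separation, some hyperplane containing $H$ misses one of them, and hence both. This hyperplane is not good, which is a contradiction.

Otherwise $G$ has an eigenvector $w$ on $H$ with eigenvalue $-\rho<0$, and $\varphi_k(\nu)\ge\rho$. Consider
$$H'=\{\xi\in L:\ G(w,\xi)+\rho B(w,\xi)=0\}.$$
This subspace contains $H$ and has codimension at most one. On $H'$, the vector $w$ is still an eigenvector with eigenvalue $-\rho$. The other eigenvalues $\nu'$ are those on $H'\cap w^\perp$, which contains $H\cap w^\perp$. Thus $\varphi_k(\nu')\ge\varphi_k(\nu)\ge\rho$, and $H'$ is not good. This is again a contradiction. □

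Now let $\dim L=d+1$ and $q=d-k\ge1$. Fix a basis of $L$. For any quadratic form $B$ and any linear functional $a$ on $L$, put
$$p(B)=[s^q]\det(G+sB),\qquad N_B(a)=[s^{q-1}]\,a^\top\operatorname{adj}(G+sB)\,a.$$
The determinant is affine along rank-one directions, so
$$p(B+ta^2)=p(B)+tN_B(a),\qquad N_{B+ta^2}(a)=N_B(a).\tag{3.1}$$
Since $p$ is homogeneous of degree $q$, Euler's identity gives
$$\sum_it_iN_B(a_i)=q\,p(B)\qquad\text{whenever }B=\sum_it_ia_i^2.\tag{3.2}$$

For $a\ne0$, the number $a^\top\operatorname{adj}(M)a$ is the determinant of the symmetric form $M$ on $\ker a$, times a positive factor independent of $M$. Hence $N_B(a)$ depends on $B$ only through its restriction to $\ker a$. If $B$ is an inner product, then
$$L\text{ is good}\iff p(B)<0,\qquad\ker a\text{ is good}\iff N_B(a)<0.$$
In that case $N_B(\theta)>0$ whenever $\theta\neq0$ on $L$, because $G$ is positive definite on $\ker\theta$.

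**Proposition 3.1.** *Let $L$ be good for an inner product $B$, and let $\dim L\ge k+2$. Then the certificates form a nonempty open ellipsoid $Z(B)$ in $L\cap\{\theta=1\}$. Its center depends continuously on $B$. For $a\ne0$, the hyperplane $\ker a$ meets $Z(B)$ if and only if $N_B(a)<0$.*

*Proof.* Write $N=N_B$. In an orthonormal eigenbasis of $G$, the form $N$ is diagonal. Up to a common positive factor, its entries are $E_{k+1}(\nu)>0$ and the $d$ numbers
$$E_k(\nu_{-j})\big(\varphi_k(\nu_{-j})-\rho\big)<0.$$
Since $N(\theta)>0$, the form $N$ is negative definite on the $N$-orthogonal complement of $\theta$.

Define $m\in L$ by $a(m)=N(a,\theta)/N(\theta)$ for all $a$. Then $\theta(m)=1$ and
$$N(a)=N(\theta)\big(a(m)^2-\Phi(a)\big),$$
where $\Phi$ is positive semidefinite with kernel $\mathbb R\theta$.

Let $\theta(z)=1$. Every class of functionals modulo $\theta$ has exactly one member vanishing at $z$. By Lemma 3.2, $z$ is therefore a certificate if and only if
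$$a(z-m)^2<\Phi(a)\qquad\text{for all }a\notin\mathbb R\theta.$$
This describes an open ellipsoid with center $m$. It meets $\ker a$ exactly when $a(m)^2<\Phi(a)$. □

### 3.2. Polytopes contained in a simplex

Both theorems below reduce to the following task. For positive definite $f_2$ and any $\gamma$ above the claimed bound, find $y\in P$ with $d(y)\le k$ and $f(y)<\gamma$. The general case follows by adding $\eta\|y\|^2$ to $f$ and passing to the limit. Indeed, $\varphi_k$ is continuous, and the union of the faces of dimension at most $k$ is compact.

**Theorem 3.1.** *Let $P\subset\{y\ge0:e^\top y=1\}$ and $x\in P$. Let $\sigma$ be the eigenvalues of $f_2$ on the direction space of $P_x$ relative to $\sum_{x_i>0}\xi_i^2/x_i$. Then there is $y\in P$ with*
$$d(y)\le k,\qquad f(y)\le f(x)+\varphi_k(\sigma).$$

*Proof.* Let $a_i$ be the functional $y\mapsto y_i$, and put $B=\sum_{x_i>0}a_i^2/x_i$. On the span of $P_x$ we have $B(x,\cdot)=\theta$. Hence $x$ is a certificate by Lemma 3.1.

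Suppose that $z\in P_x$ is a certificate on $L=\operatorname{span}P_z$ and that $d(z)>k$. By (3.2),
$$\sum_{x_i>0}N_B(a_i)/x_i=q\,p(B)<0.$$
So $N_B(a_i)<0$ for some $i$. Proposition 3.1 gives a certificate $z'$ with $z'_i=0$.

The functional $a_i$ is nonzero on $L$, so it is positive on the relative interior of $P_z$. The segment from $z$ to $z'$ therefore meets the relative boundary of $P_z$. The meeting point is a certificate, by convexity of $Z(B)$. It remains one on the span of its own smallest face.

The dimension has decreased. After at most $d(x)$ steps we reach a certificate $y$ with $d(y)\le k$, and $f(y)<\gamma$. □

**Remark 3.1.** This proof is an algorithm. Each step needs a symmetric eigendecomposition, elementary linear algebra and a ratio test against the inequalities of $P$. It attains the bound up to any prescribed positive tolerance, with a number of steps independent of that tolerance. We count these operations as exact and make no claim about bit complexity.

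### 3.3. Boxes with linear equations

Volume sampling selects $k$ vectors and uses them, with arbitrary coefficients, to compensate for the others. Its expected squared error is $(k+1)\varphi_k$ [11, 12]. The next theorem shows that the same bound holds when all coefficients must stay in a box.

**Theorem 3.2.** *Let $P=\{y:0\le y\le b,\ Ay=Ax\}$, where $b>0$, $0\le x\le b$ and $\operatorname{rank}A\le\varrho$. Then there is $y\in P$ with*
$$d(y)\le k,\qquad f(y)\le f(x)+(k+\varrho+1)\,\varphi_k[x\circ(b-x)].$$
*For every $k$ and $\varrho$, the factor $k+\varrho+1$ is the smallest possible.*

*Proof.* By scaling we may take $b=e$. Put $\kappa=k+\varrho+1$. For $z\in P$, let $I=\{i:0<z_i<1\}$ and $L=\operatorname{span}P_z$. For $c\in(0,1)^I$, define an inner product on $L$ by
$$B_c=\kappa\theta^2+\sum_{i\in I}n_i^2,\qquad n_i=\frac{a_i-c_i\theta}{\sqrt{c_i(1-c_i)}}.$$
By Lemma 3.1, the point $z=x$ is a certificate when $c_i=x_i$. Given a certificate $z$ for $(L,B_c)$ with $d(z)>k$, we construct one of the same kind on a proper face of $P_z$.

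*Step 1: choice of a coordinate.* Write $N=N_{B_c}$ and $N^i=N_{B_c-n_i^2}$. Put $\alpha_i=N^i(a_i)$ and $\bar\alpha_i=N^i(\theta-a_i)$. The identity
$$\frac{a_i^2}{c_i}+\frac{(\theta-a_i)^2}{1-c_i}=\theta^2+n_i^2$$
and (3.1) give
$$\frac{\alpha_i}{c_i}+\frac{\bar\alpha_i}{1-c_i}=N^i(\theta)+N^i(n_i)=N^i(\theta)+N(n_i).\tag{3.3}$$

For $B=\kappa\theta^2+\sum_it_in_i^2$, the number $N_B(\theta)$ is multiaffine and homogeneous of degree $q-1$ in $t$. Hence
$$\sum_{i\in I}N^i(\theta)=(|I|-q+1)N(\theta)\le\kappa N(\theta),$$
where we used $|I|\le d(z)+\varrho$. By (3.2), the sum of (3.3) over $i\in I$ is at most $q\,p(B_c)<0$. Fix $i$ with $\min(\alpha_i,\bar\alpha_i)<0$.

*Step 2: deformation of the inner product.* We vary $c_i$ alone. By (3.1) and (3.3), $p(B_c)$ equals a constant plus $\alpha_i/c_i+\bar\alpha_i/(1-c_i)$. This function is monotone if exactly one coefficient is negative, and concave if both are. After replacing $y_i$ by $1-y_i$ if necessary, we may thus assume two things: $\alpha_i<0$, and $p(B_c)$ stays negative as $c_i$ decreases to zero.

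On $\ker a_i$ we have $n_i^2=c_i\theta^2/(1-c_i)$, which tends to zero. Therefore $N_{B_c}(a_i)\to\alpha_i<0$. For small $c_i$, the ellipsoid $Z(B_c)$ meets $\ker a_i$, so it is not contained in the relative interior of $P_z$.

Suppose that no ellipsoid along this path meets the relative boundary of $P_z$. The first one contains $z$, so it lies in the relative interior. The centers move continuously, so all the others lie there too. This is a contradiction. Hence some boundary point $z'$ is a certificate for some $B_c$.

*Step 3: restriction.* On $\operatorname{span}P_{z'}$, each term $n_j^2$ with $z'_j\in\{0,1\}$ is a nonnegative multiple of $\theta^2$. We delete these terms.

Let $H\ni z'$ be a subspace of this span. If $\dim H\le k+1$, its goodness does not depend on the inner product. Otherwise, apply (3.1) on $H$. Since $N_B(\theta)>0$ there, the deletion does not increase $p$, and $H$ stays good. Thus $z'$ is a certificate of the required kind, and induction proves the bound.

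*Sharpness.* Let $n=k+\varrho+1$, $x=e/2$ and $f(y)=\|y-x\|^2$. By the Schur–Horn theorem, there is an orthogonal projector of rank $k+1$ with all diagonal entries equal to $(k+1)/n$. Let $\ker A$ be its range. Every point on the relative boundary of $P$ has $|y_i-x_i|=1/2$ for some $i$, and hence $f(y)\ge n/(4(k+1))$. On the other hand, $\varphi_k[x\circ(e-x)]=1/(4(k+1))$. □

## 4. Exact Penalty Approach without a Penalty Parameter

We return to (1.1) and define
$$\pi(x)=\min\big\{\varphi_{k_0}[x],\ (k_0+3)\,\varphi_{k_0}[x\circ(b-x)]\big\}.$$
This function does not depend on $r$. By Proposition 2.1, it is continuous and concave on $\Omega$. Thus minimizing $F+\pi$ over $\Omega$ is a DC program.

**Theorem 4.1.** *Under Assumption 2.1, the following statements hold.*

(1) *For every $x\in\Omega$ there is $y\in\Omega$ with $R^\top y=R^\top x$, $|I(y)|\le K-h$, $\|y\|_0\le K$ and $F(y)\le F(x)+\pi(x)$.*

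(2) *If the entries of $R$ are pairwise distinct, then, with $\min\emptyset=+\infty$,*
$$v_K\ \le\ \min_\Omega(F+\pi)\ =\ \min\{F(y):y\in\Omega,\ |I(y)|\le K-h\}\ \le\ v_{K-h}.$$

(3) *If moreover $\beta=1$, then $\min_\Omega(F+\pi)=v_K$. For every $K\ge2$ and $0\le c<1$, this equality fails for some such instance when $\pi$ is replaced by $c\pi$.*

*Proof.* Apply Theorem 3.1 or Theorem 3.2 with $k=k_0$ to $P=\{y:0\le y\le b,\ Ay=Ax\}$. Since $\varphi_{k_0}(\sigma(x))\le\varphi_{k_0}[x]$, we obtain $y$ with $d(y)\le k_0$ and $F(y)\le F(x)+\pi(x)$. Then $|I(y)|\le k_0+2=K-h$, and Lemma 2.2 gives (1).

If the returns are distinct, any two columns of $A$ are independent. Hence $|I(y)|\le k_0+2$ implies $d(y)\le k_0$, and so $\pi(y)=0$. Together with (1), this proves (2). The equality in (3) is the case $h=0$.

For the last claim, take assets $0,\dots,K$ with $b=e$. Fix $\mu\in(c,1)$, and put $x_0=1-\mu$ and $x_i=\mu/K$ for $i\ge1$. Let
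$$F(y)=\sum_{i=1}^K(y_i-x_ie^\top y)^2+\Lambda(y_0-x_0e^\top y)^2.$$
As $\Lambda\to\infty$, the minimum of $F$ over the $K$-sparse points of the simplex tends to $\mu^2/(K(K-1))$. For $R=(1,0,\dots,0)$, we have $\varphi_{K-2}[x]=\mu/(K(K-1))$. So $F(x)+c\varphi_{K-2}[x]$ is below that minimum for large $\Lambda$. The strict inequality survives a small perturbation of $R$ that makes its entries distinct. Finally, take $r=R^\top x$. □

In the experiments of [2], the upper bounds are $0.3$ and $0.5$. These give $h=3$ and $h=1$, respectively.

## 5. The Worst-Case Price of Cardinality

Theorem 4.1 reserves $h$ positions for assets at their bounds. All of them are needed only when almost no capital is free, and in that case rounding is cheap. To exploit this, we round in stages and adapt the target dimension to the free mass.

A direct dyadic scheme would lose a factor of order $\log(1/\beta)$. We remove this factor by reweighting the assets at each stage and applying Hardy's inequality.

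### 5.1. The upper bound

Fix $x\in\Omega$ and put $P=\{y:0\le y\le b,\ Ay=Ax\}\subset\Omega$.

**Lemma 5.1.** *Let $y\in P$, let $c_i>0$ for $i\in I(y)$, and put $m=\sum_{i\in I(y)}c_iy_i$. Let $\mathcal S\subset\mathcal T(y)$ be a subspace of codimension at most $q$ on which $\sum_ic_i\xi_i=0$. Let $\nu$ be the eigenvalues of $F$ on $\mathcal S$ relative to $\sum_{i\in I(y)}c_i\xi_i^2/y_i$. If $f-F$ is affine, then for every $k\ge0$ there is $y'\in P\cap(y+\mathcal S)$ with*
$$d(y')\le k+q,\qquad f(y')\le f(y)+m\,\varphi_k(\nu).$$

*Proof.* If $I(y)$ is empty, take $y'=y$. Otherwise, the map $y'\mapsto(c_iy'_i/m)_{i\in I(y)}$ embeds $P\cap(y+\mathcal S)$ into a simplex. The point $y$ lies in the relative interior of this polytope, and the spectrum in Theorem 3.1 is $m\nu$. That theorem gives $y'$ with the stated value and $\dim(\mathcal S\cap\mathcal T(y'))\le k$. Since $\mathcal T(y')\subset\mathcal T(y)$, we get $d(y')\le k+q$. □

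In particular, with $c_i=1$ and $\mathcal S=\mathcal T(y)$, reaching dimension at most $k$ costs at most $\mu(y)\varphi_k(\sigma(y))$.

**Theorem 5.1.** *Under Assumption 2.1, for every $x\in\Omega$ there is $y\in\Omega$ with $R^\top y=R^\top x$, $\|y\|_0\le K$ and*
$$F(y)\le F(x)+162\,\Gamma_K(\sigma(x),\beta).$$

*Proof.* Write $\sigma=\sigma(x)$, $\varphi_k=\varphi_k(\sigma)$ and $I=I(x)$. Substituting $l=h-j$ in (1.2) gives
$$\Gamma:=\Gamma_K(\sigma,\beta)=\max_{0\le l\le h}(l+\delta)\beta\,\varphi_{k_0+l}.\tag{5.1}$$
If $h=0$, the result follows from Theorem 3.1 and Lemma 2.2. Assume that $h\ge1$. All points constructed below lie in the face $P_x$.

*Step 1: finishing when the free mass is small.* The point $x$ lies in the relative interior of $P_x$. By Proposition 2.1, there are affine functions $\lambda_k$ with
$$\lambda_k(x)=\varphi_k,\qquad\lambda_k(y)\ge\varphi_k[y_I]\ge\varphi_k(\sigma(y))\ge0\quad(y\in P_x).$$
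We claim that if $y\in P_x$ and $\mu(y)\le m$, then some $K$-sparse $y''\in P_x$ satisfies
$$F(y'')\le F(y)+m\lambda_{k_0+1}(y)+\delta\beta\lambda_{k_0}(y).\tag{5.2}$$

Apply Lemma 5.1 to $F+\delta\beta\lambda_{k_0}$. It gives $y'$ with $d(y')\le k_0+1$, at cost at most $m\lambda_{k_0+1}(y)$. If $\mu(y')>\delta\beta$, then $y'$ is $K$-sparse by Lemma 2.2. Otherwise, round $y'$ to dimension at most $k_0$ with objective $F$. This costs at most $\delta\beta\lambda_{k_0}(y')$, and the result is $K$-sparse. In both cases (5.2) holds.

If $\varphi_{k_0+1}=0$, then (5.2) with $y=x$ and $m=1$ proves the theorem. Otherwise put
$$M=\frac{\Gamma}{\beta\varphi_{k_0+1}}\ge1,\qquad J=\lceil3M\rceil\le4M,\qquad m_0=8J\beta,$$
$$f=F+m_0\lambda_{k_0+1}+\delta\beta\lambda_{k_0}.$$
Then $f\ge F$ on $P_x$, and $f(x)\le F(x)+33\Gamma$. By (5.2), it remains to find $y\in P_x$ such that
$$f(y)\le f(x)+129\,\Gamma,\qquad\text{and either }\|y\|_0\le K\text{ or }\mu(y)\le m_0.\tag{5.3}$$
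If $J>h$, then $m_0\ge1$ and $y=x$ works. So assume that $J\le h$.

*Step 2: splitting the spectrum.* Put $s=\Gamma/(J\beta)$. By (5.1) and the choice of $J$, we have $\varphi_{k_0+J}\le s$ and $3s\le\varphi_{k_0+1}$. Lemma 2.1(3) gives
$$D(s)\le k_0+J+1,\qquad D(3s)\ge k_0+1.$$
If $\varphi_{k_0+J}=0$, the first inequality holds because $\sigma$ has at most $k_0+J$ positive entries.

Subtracting the two inequalities and writing $t_j=\sigma_j/s$, we obtain
$$\sum_j\zeta_j\le J,\qquad\zeta_j=\frac{2t_j}{(1+t_j)(3+t_j)}.$$
If $t_j\le1$, then $t_j\le4\zeta_j$. If $t_j>1$, then $1\le t_j/(1+t_j)+2\zeta_j$. Consequently,
$$\sum_{\sigma_j\le s}\sigma_j\le\frac{4\Gamma}{\beta},\qquad p:=\#\{j:\sigma_j>s\}\le k_0+1+3J.\tag{5.4}$$

Let $u^j$ be orthonormal eigenvectors of $F$ on $\mathcal T(x)$ for the inner product $\sum_{i\in I}\xi_i\xi_i'/x_i$. Let $\mathcal S_0$ be the span of those with $\sigma_j\le s$. For $i\in I$, put $V_i=(\sqrt{\sigma_j}\,u^j_i/x_i)_{\sigma_j\le s}$. Then
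$$F(\xi)=\Big\|\sum_{i\in I}\xi_iV_i\Big\|^2\quad(\xi\in\mathcal S_0),\qquad\sum_{i\in I}x_i\|V_i\|^2=\sum_{\sigma_j\le s}\sigma_j.$$
Define $\omega_i>0$ by $\omega_i^2=\|V_i\|^2+\Gamma/(32\beta)$. By (5.4),
$$\sum_{i\in I}x_i\omega_i^2\le\frac{129\,\Gamma}{32\beta}.\tag{5.5}$$

*Step 3: halving the free mass.* Let $g$ be the nonincreasing step function on $(0,\infty)$ that takes each value $\omega_i$ on an interval of length $x_i$, and is zero afterwards. For $t\ge1$, put
$$m_t=2^tm_0,\qquad\tau_t=g(m_t),\qquad\psi_t(y)=\sum_{i\in I}y_i(\omega_i-\tau_t)_+.$$
With $U(m)=\int_0^mg$, we have
$$U(m_t)=\tau_tm_t+\psi_t(x).\tag{5.6}$$

We maintain the invariant
$$\mu(y)\le m_t,\qquad\psi_j(y)=\psi_j(x)\quad(1\le j\le t).\tag{5.7}$$
It holds for $y=x$ and the least $t\ge0$ with $m_t\ge1$.

Suppose that (5.7) holds with $t\ge1$. Put $c_i=\max(\omega_i,\tau_t)$ and
$$\mathcal S=\Big\{\xi\in\mathcal T(y)\cap\mathcal S_0:\ \sum_ic_i\xi_i=0,\ \ \psi_j(\xi)=0\ \ (1\le j<t)\Big\}.$$
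Its codimension in $\mathcal T(y)$ is at most $p+t$. By (5.6) and (5.7),
$$\sum_{i\in I(y)}c_iy_i\le\tau_tm_t+\psi_t(y)=U(m_t).$$
The spectrum $\nu$ of Lemma 5.1 is that of a restriction of the form $\|\sum_{i\in I(y)}\xi_iV_i\|^2$. Its sum is therefore at most
$$\sum_{i\in I(y)}\frac{y_i\|V_i\|^2}{c_i}\le\sum_{i\in I(y)}c_iy_i\le U(m_t).$$

Apply Lemma 5.1 with $k+1=2^{t+1}J=m_t/(4\beta)$. By Lemma 2.1(1), the new point $y'$ satisfies
$$f(y')\le f(y)+4\beta\,\frac{U(m_t)^2}{m_t}.\tag{5.8}$$
Since $3J+t\le2^{t+1}J$, the bound (5.4) also gives
$$d(y')\le2^{t+1}J-1+p+t\le k_0+2^{t+2}J=k_0+m_{t-1}/\beta.$$
If $\mu(y')>m_{t-1}$, then Lemma 2.2 with $l=m_{t-1}/\beta$ shows that $y'$ is $K$-sparse, and we stop. Otherwise $y'$ satisfies (5.7) with $t-1$. The process thus ends at a point that is $K$-sparse or has free mass at most $m_0$.

*Step 4: the total cost.* The function $U$ is nondecreasing, so
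$$\frac{U(m_t)^2}{m_t}\le2\int_{m_t}^{2m_t}\frac{U(m)^2}{m^2}\,dm.$$
Hardy's inequality states that $\int_0^\infty(U(m)/m)^2dm\le4\int_0^\infty g^2$. By (5.5), the costs in (5.8) therefore sum to at most
$$32\beta\int_0^\infty g^2=32\beta\sum_{i\in I}x_i\omega_i^2\le129\,\Gamma.$$
This proves (5.3). □

**Remark 5.1.** The proof calls the algorithm of Remark 3.1 at most $\log_2K+3$ times. It uses the number of rows of $A$ only through Lemma 2.2. If $A$ has $\varrho$ rows, one of which is $e^\top$, and $K\ge h+\varrho$, then the theorem holds with $Ay=Ax$ and with $K-\varrho$ in place of $K-2$ in (1.2).

### 5.2. The lower bound

**Theorem 5.2.** *Let $\sigma$ be a finite nonnegative sequence, let $K\ge2$, and let $1/(K-1)\le\beta\le1$. There is an instance of (1.1) with all $b_i=\beta$, and a minimizer $x$ of $F$ on $\Omega$, such that $\sigma(x)\le\sigma$ entry by entry and*
$$v_K-F(x)\ge\Gamma_{K+1}(\sigma,\beta).$$

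*Proof.* If $\Gamma_{K+1}(\sigma,\beta)=0$, take any feasible instance with $Q=0$. Otherwise, delete the zero entries of $\sigma$. Let $j$ attain the maximum defining $\Gamma_{K+1}$, and put $K'=K-1-j\ge1$. By Lemma 2.1(3), the solution $\rho$ of $D(\rho)=K'$ exists and satisfies $\rho>\varphi_{K'}(\sigma)$. Choose $\eta\in(0,\beta)$ so small that
$$\mu=1-j\beta-\eta>0,\qquad\mu\rho>\Gamma_{K+1}(\sigma,\beta).$$

Consider the matrix
$$M=\operatorname{Diag}(\sigma)-\sqrt\sigma\sqrt\sigma^{\top}/K'.$$
By the Cauchy–Schwarz inequality, $w^\top Mw\ge0$ whenever $\|w\|_0\le K'$. The positive unit vector $u$ with $u_l\propto\sqrt{\sigma_l}/(\sigma_l+\rho)$ satisfies $Mu=-\rho u$. The other eigenvalues of $M$ are positive and interlace $\sigma$. Hence $M+\rho uu^\top$ is positive semidefinite, with spectrum at most $\sigma$.

The portfolio $x$ holds three kinds of assets:

- $j$ assets of weight $\beta$;
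- one asset of weight $\eta$;
- for each $l$, a group of total weight $\mu u_l^2$, divided equally among so many assets that each weight is below $\beta$.

Let $I_0$ contain the $j+1$ assets of the first two kinds. The asset of the second kind has return $1$, all others have return $0$, and $r=\eta$. Let $w_l(y)$ be the total weight of group $l$ in $y$, divided by $\sqrt\mu\,u_l$. Define the positive semidefinite form
$$F(y)=w(y)^\top(M+\rho uu^\top)w(y)+\Lambda\sum_{i\in I_0}(y_i-x_ie^\top y)^2.$$
Since $w(x)=\sqrt\mu\,u$, we have $F(x)=0$, so $x$ minimizes $F$ on $\Omega$.

On $\mathcal T(x)$ the second term vanishes, and $\|w(\xi)\|^2\le\sum_i\xi_i^2/x_i$. The min-max principle gives $\sigma(x)\le\sigma$ for every $\Lambda>0$.

Suppose that $v_K<\Gamma_{K+1}(\sigma,\beta)$ for all $\Lambda$. As $\Lambda\to\infty$, the optimal portfolios have a $K$-sparse limit point $y$ that agrees with $x$ on $I_0$. The first term of $F$ is at most $\Gamma_{K+1}(\sigma,\beta)$ at $y$. But $y$ holds at most $K'$ assets outside $I_0$, and their total weight is $\mu$. So $w(y)^\top Mw(y)\ge0$ and $u^\top w(y)=\sqrt\mu$. The first term is then at least $\mu\rho$, which is a contradiction. □

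Theorems 5.1 and 5.2 together prove (1.3).

**Remark 5.2.** For $1/K\le\beta<1/(K-1)$, no bound in terms of $\sigma(x)$ exists. Let $x$ hold $K-1$ assets at the common bound $\beta$, and split the remaining capital equally between two assets with different returns. Then $\mathcal T(x)=\{0\}$. For $r=R^\top x$ and $F(y)=\Lambda\|y-(e^\top y)x\|^2$, the price is positive and proportional to $\Lambda$.

### 5.3. Factor models and power-law spectra

**Corollary 5.1.** *Let Assumption 2.1 hold, and let $Q=Q_1+Q_2$ with both terms positive semidefinite. If $\operatorname{rank}Q_1\le p\le K-1-\lceil1/\beta\rceil$, then*
$$v_K-\min_\Omega F\le\frac{81\,\max_i(Q_2)_{ii}}{K-1-p}.$$

*Proof.* Weyl's inequalities give $\sum_{l>p}\sigma_l(x)\le\frac12\sum_ix_i(Q_2)_{ii}$. Since $(K-1-p)\beta\ge1$, we have
$$\frac{1-j\beta}{K-1-p-j}\le\frac1{K-1-p}\qquad(0\le j\le h).$$
Now apply Lemma 2.1(1) and Theorem 5.1. □

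Thus each common factor costs one position, however strong it is. This remains true when the upper bounds require all the other positions but one.

**Corollary 5.2.** *Fix $\alpha>1$. Consider the instances that satisfy Assumption 2.1 and have a minimizer $x$ of $F$ on $\Omega$ with $\sigma_l(x)\le l^{-\alpha}$ for all $l$. The supremum of their prices is of order*
$$\frac{(K-1/\beta)^{1-\alpha}}{K},$$
*with constants depending only on $\alpha$.*

*Proof.* Lemma 2.1(1) with $p=\lfloor k/2\rfloor$ gives $\varphi_k=O((k+1)^{-\alpha})$. If $\sigma_l=l^{-\alpha}$ for $l\le2k+1$, comparison with $2k+1$ equal entries gives $\varphi_k\ge(2k+1)^{-\alpha}$.

Put $\Delta=K-1/\beta\ge1$. The bounds of Theorems 5.1 and 5.2 are then both of order
$$\max\{\beta s(\Delta+s)^{-\alpha}:\ s=\delta,\delta+1,\dots,1/\beta\}.$$
This maximum is of order $\min(\beta\Delta,1)\Delta^{-\alpha}$. Finally, $\min(\beta\Delta,1)$ is of order $\Delta/K$. □

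With loose upper bounds the worst-case price is of order $K^{-\alpha}$. It rises to order $1/K$ as the bounds force nearly equal weights.

## 6. Conclusions

For upper bounds of at least $1/(K-1)$, we determined the worst-case price of cardinality in the CCMV model for every spectrum, up to one asset and an absolute constant. We proved a rounding theorem with an optimal constant for boxes with linear equations. We also obtained a concave penalty without a parameter. For distinct expected returns, it is exact when the upper bounds are at least one, and it loses at most $\lceil1/\beta\rceil-1$ assets in general.

The lower bound compares (1.1) with its convex relaxation and is not a hardness result. The constant $162$ has not been optimized, and we do not know whether it can be replaced by $1$. The numerical behavior of the penalty has not been tested.
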